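# How greedy can a multinomial random forest be? A sharp threshold for consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The data-driven multinomial random forest (DMRF) of Chen, Wang and Lei makes the greedy cut with probability $p$. Otherwise it draws the feature and the splitting value from softmax distributions with parameters $B_1$ and $B_2$. In this paper, we determine how fast these three parameters may approach the greedy limit before consistency is lost. Let $k_n$ be the node size and $\Lambda=\log(n/k_n)$. Put $\rho=(1-p)e^{-B_1-B_2/2}$ in dimension $D\ge9$, and $\rho=(1-p)e^{-B_2/2}$ in dimension $3\le D\le8$. Suppose that $k_n=o(n)$ exceeds every power of $\log n$. We prove that DMRF is strongly consistent whenever $\rho\Lambda\to\infty$. If $\rho\le\Lambda^{-1-\gamma}$ for some $\gamma>0$, it is not even weakly consistent, for a fixed distribution with uniform features and continuous class probabilities. When $B_2$ is bounded and the number of trees is fixed, $\rho\Lambda\to\infty$ is necessary and sufficient.

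## 1. Introduction

Breiman's random forest (BreimanRF) [1] combines trees whose nodes are split by maximizing the impurity reduction over a random set of features. This greedy rule is hard to analyze, so variants with consistency guarantees mix it with random cuts. Their common aim is to stay as close to BreimanRF as a proof allows.

DMRF [2] measures its distance from the greedy rule by three parameters. These are the probability $p$ of a greedy cut, and the softmax parameters $B_1$ and $B_2$ for the feature and the splitting value. The greedy rule is recovered as $p\to1$, or as $B_1,B_2\to\infty$. The consistency argument in [2] keeps $p<1$, $B_1$ and $B_2$ fixed, so it does not say how small this distance can be.

In this paper, we let the parameters depend on $n$ and show that a single combination $\rho$ of them governs consistency. Its critical order is $1/\log(n/k_n)$. The combination differs in two ways from what elementary bounds on softmax probabilities suggest. First, $B_2$ costs a factor $e^{-B_2/2}$ rather than $e^{-B_2}$. Second, $B_1$ costs nothing up to dimension eight and costs the full factor $e^{-B_1}$ from dimension nine on. The main work is a construction showing that none of these exponents can be improved.

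## 2. Related work

Biau, Devroye and Lugosi [3] proved the consistency of several simplified forests. Denil et al. [4], Wang et al. [5] and Bai et al. [6] moved successively closer to BreimanRF, using Poisson, Bernoulli and multinomial randomization. DMRF combines the last two and uses the same observations for cuts and leaf labels. Its proof treats the position of a random cut as uniform, so $B_2$ does not enter its estimates.

Meinshausen [7] and Wager and Athey [8] assume balanced cuts and a fixed lower bound on the probability of cutting each feature. Bladt and Lemvig [9] give recent weak and strong consistency results for forests that use separate responses for cuts and leaf labels. Fully greedy forests are known to be consistent under assumptions on the regression function, such as additivity [10,11] or sufficient impurity decrease [12].

The closest negative result is the example in [3]. There, infinitely many stripes attract all the cuts of a greedy tree with a limited number of leaves, and a checkerboard is never resolved. We borrow the idea of protecting a checkerboard by stripes. In our setting, the protection must last until the nodes contain fewer than $k_n$ observations, and it must survive random cuts. Our stripes attract cuts to the end of a node through the signal, unlike the end cuts caused by noise studied in [13]. To our knowledge, no earlier work determines how much randomization consistency requires.

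Section 3 states the lemmas and theorems, Section 4 discusses the individual parameters, and Section 5 concludes. All proofs are in the appendix.

## 3. The consistency threshold of DMRF

### 3.1 Classification DMRF

Let $D_n$ consist of $n$ independent copies of $(X,Y)$, where $X$ has a density on $[0,1]^D$ and $Y$ is one of $c$ classes. The parameters $p\in[0,1]$, $B_1,B_2\in[0,\infty)$ and $k=k_n\ge2$, and the number $M$ of trees, may depend on $n$. The dimension $D$ and the sampling probability $q\in(0,1]$ are fixed.

#### 3.1.1 The algorithm with varying parameters

We follow Sections 3.1.1–3.1.3 of [2]. Each tree retains each observation independently with probability $q$, and an empty draw is repeated. A node with $N<k$ training points is a leaf.

At any other node, $d=\lfloor\sqrt D\rfloor$ candidate features are drawn uniformly without replacement. The splitting values of a feature are its $N-1$ smallest values in the node, so both children are nonempty. The *gain* of a cut is its reduction of the Gini index.

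- With probability $p$, the node makes a *greedy cut*: a candidate cut of largest gain.
- Otherwise it makes a *softmax cut*. It draws a candidate feature with probability proportional to $e^{B_1\tilde I}$, where $\tilde I$ is the feature's best gain, min–max normalized over the candidates. It then draws a value with probability proportional to $e^{B_2\tilde I}$, where $\tilde I$ is now the gain of that value, normalized over the values of the chosen feature.

A constant vector is normalized to zero. Leaves and the forest predict by plurality vote, and ties may be broken arbitrarily.

Identify the classes with the unit vectors of $\mathbb R^c$. The Gini index is then the empirical variance of $Y$ in the node. A cut that sends a fraction $u$ of the points to the left has gain

$$I=\frac{|Z|^2}{u(1-u)},\qquad Z=\widehat{\mathrm{Cov}}(Y,\mathbf 1_{\rm left})=u(1-u)(\bar Y_{\rm left}-\bar Y_{\rm right}).\tag{1}$$

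**Definition 3.1:** As in [2], let $L_n$ be the error probability of the forest given $D_n$, averaged over the randomness of the algorithm. Let $L^*$ be the Bayes risk. The forest is *weakly consistent* if $EL_n\to L^*$, and *strongly consistent* if $L_n\to L^*$ almost surely.

**Definition 3.2:** Put

$$\Lambda=\log\frac nk,\qquad r=\begin{cases}1-p,&D\le8,\\(1-p)e^{-B_1},&D\ge9,\end{cases}\qquad \rho=r\,e^{-B_2/2}.$$

#### 3.1.2 Strong consistency above the threshold

The first two lemmas hold for every fixed training set with no ties within a feature. Their expectations are over the algorithm only.

**Lemma 3.1:** Suppose that a splitting value is drawn by softmax for a feature whose best gain is $G$. Then

$$E[u(1-u)]\ge \frac{e^{-B_2/2}}{16},\qquad E[I]\ge \frac{G^3}{8}.$$

The first inequality is the source of the factor $1/2$. A softmax that favors a very short range of values near the end of a node gives that range too little total weight to dominate the others.

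**Lemma 3.2:** Let a tree be grown on $m$ points, let $\hat E$ denote the average over these points, and let $f(x)$ be the mean of $Y$ in the leaf of $x$. Let $h$ map $[0,1]^D$ to the probability simplex, with $|h(x)-h(x')|\le K_h\|x-x'\|_1$. For every integer $T\ge1$,

$$E\hat E|Y-f(X)|^2\le\hat E|Y-h(X)|^2+C_DK_h\left(T^{-1/6}+e^{-\rho T/(32D^2)}\right)+\frac{4^Tk}{m},$$

where $C_D$ depends only on $D$. The expected number of leaves is at most $1+32m/(\rho k)$.

The proof uses random cuts to shrink all sides of a node but one. Any remaining signal then depends essentially on one feature, and the impurity criterion detects it. This is why $B_1$ disappears when at most two features are offered.

**Theorem 3.1:** If $\rho\Lambda\to\infty$ and $\rho k/\log n\to\infty$, then DMRF is strongly consistent for every distribution as above and every sequence $M$.

For fixed $p<1$, $B_1$ and $B_2$, these are the conditions $k/n\to0$ and $k/\log n\to\infty$ of [2]. If $k\ge\log^2n$, the second condition follows from the first.

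#### 3.1.3 Inconsistency below the threshold

The counterexample has uniform features, labels in $\{0,1\}$, and class probability

$$\eta(x)=P(Y=1\mid X=x)=0.4+0.3\,\psi(x_1)\psi(x_2)+\kappa\Big(v(x_1)+v(x_2)+\sum_{j=3}^Dg(x_j)\Big).\tag{2}$$

Here $\psi(t)=\sin(4\pi t)\mathbf 1\{t\le1/2\}$, and $\kappa>0$ is small enough that the last term is at most $0.05$ in absolute value.

We call features 1 and 2 *hidden* and the other features *decoys*. A box is *blind* if its first two sides both contain $[0,1/2]$. In a blind box, the product term contributes nothing to any population gain. The function $g$ makes a branch end after $O(\Lambda)$ cuts, and $v$ keeps it blind until then.

The *population gain* of a function $\varphi$ on $[z,z+\ell]$ at relative position $u\in(0,1)$ is

$$\frac{\mathrm{Cov}\big(\varphi(z+\ell U),\mathbf 1\{U\le u\}\big)^2}{u(1-u)},\qquad U\text{ uniform on }[0,1].$$

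**Lemma 3.3:** There are a continuous function $g$ and a constant $\beta\in(0,1/2)$ with the following property. For every interval of length $\ell\le1$ there is a number $\sigma\ge\beta(1+\log(1/\ell))^{-4}$ such that the population gain of $g$

- is at least $2\sigma$ on an interval of positions $u$ of length $\beta$, and
- is at most $\sigma$ for $u\notin(\beta,1-\beta)$.

**Lemma 3.4:** Let $0<\tau\le1/100$ and $K>\nu_1>\nu_2>1$. There are constants $a,A>0$ and $R>1$, and a continuous function $v$ vanishing on $[0,1/2]$, for which the following holds.

For $0<y\le1/2$, put $w_i=w_i(y)=(y/R)^{\nu_i}$ and $\ell=1/2+y$. Write the population gain of $v$ on $[0,\ell]$, for the cut at distance $t$ from the right end, as $y^{2K}H_y(t)^2/\ell$ with $H_y\ge0$. Then $Aw_2\le y/4$, and:

(a) $H_y\le1+6\tau$ everywhere, and $H_y(t)\le1+\tau$ for $t\ge Aw_1$;

(b) $H_y\ge1+2\tau$ on an interval of length $aw_1$;

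(c) $H_y\ge1-2\tau$ on an interval of length $aw_2$;

(d) $H_y(t)\le\tau$ for $t\notin[aw_1,Aw_2]$.

Lemma 3.4 is the main construction. Wherever the right end currently lies, the gain has two peaks near it. The narrow peak is slightly higher and absorbs greedy cuts. The wide peak has nearly the same height and contains many more splitting values, so it keeps softmax cuts near the end.

**Theorem 3.2:** Let $D\ge3$, $k/n\to0$ and $\log k/\log\log n\to\infty$. Suppose that either

(i) $\liminf r\Lambda<\infty$ and $M$ is fixed, or

(ii) $\rho\le\Lambda^{-1-\gamma}$ for some $\gamma>0$ and infinitely many $n$, with $M$ arbitrary.

Then there is a two-class distribution, not depending on $n$, with $X$ uniform and $\eta$ continuous, for which $\limsup EL_n>L^*$.

### 3.2 Regression DMRF

For regression, let $Y\in[0,1]$ and let leaves and forest predict by averaging. We use the usual variance reduction (1), which weights the children by their sizes. Equation (5) of [2] omits these weights, and we make no claim about that version. Consistency now means that the mean squared distance to $E[Y\mid X]$ tends to zero, either in expectation (weak) or almost surely given $D_n$ (strong).

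**Theorem 3.3:** Regression DMRF is strongly consistent under the conditions of Theorem 3.1. Under the conditions of Theorem 3.2, it is not weakly consistent for the distribution constructed there.

## 4. Results and discussion

In this section, "consistent" means consistent for every distribution with a feature density. Theorems 3.1 and 3.2 give the following statements, in both the weak and the strong sense.

**Corollary 4.1:** Let $D\ge3$ and $M$ be fixed, with $k/n\to0$ and $\log k/\log\log n\to\infty$.

1. If $B_2$ is bounded, DMRF is consistent if and only if $r\Lambda\to\infty$.
2. Let $1-p=\Lambda^{-\theta_0}$, $B_1=\theta_1\log\Lambda$ and $B_2=\theta_2\log\Lambda$, with constants $\theta_i\ge0$. Put
$$\theta=\theta_0+\theta_1\mathbf 1\{D\ge9\}+\theta_2/2.$$
Then DMRF is consistent if $\theta<1$ and is not consistent if $\theta>1$.

We now take $k=\lceil n^b\rceil$ with $0<b<1$ and vary one parameter at a time.

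### 4.1 The effect of $p$

For fixed $B_1$ and $B_2$, consistency holds exactly when $(1-p)\log n\to\infty$. The proportion of greedy cuts may therefore tend to one. A branch of logarithmic length needs a diverging expected number of random cuts, but the divergence may be arbitrarily slow.

### 4.2 The effect of $B_1$, $B_2$

For fixed $p<1$, the limits are as follows.

| Varying parameter | Consistent if | Not consistent if |
|---|---|---|
| $B_1$, with $3\le D\le8$ | always | never |
| $B_1$, with $D\ge9$ | $\log\log n-B_1\to\infty$ | otherwise |
| $B_2$, with $D\ge3$ | $2\log\log n-B_2\to\infty$ | $\limsup B_2/\log\log n>2$ |

The change at $D=9$ occurs because $\lfloor\sqrt D\rfloor$ reaches three. From then on, every candidate set contains a decoy, and a large $B_1$ can suppress both hidden features.

## 5. Conclusions and future works

The contributions of this paper are:

① DMRF stays strongly consistent as its parameters approach the greedy limit, provided that $\rho\log(n/k)\to\infty$ and $\rho k/\log n\to\infty$.

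② For $D\ge3$ and node sizes above every power of $\log n$, the exponents of $1-p$, $e^{-B_1}$ and $e^{-B_2}$ in this condition are simultaneously optimal. For bounded $B_2$ and fixed $M$, the condition is exact.

③ The same threshold holds for regression with bounded responses.

These are asymptotic worst-case results and do not recommend parameter values for a given dataset. We have not proved necessity for $D\le2$ or for polylogarithmic node sizes. The window $\Lambda^{-1-o(1)}\le\rho=O(1/\Lambda)$ is also not fully resolved when $B_2$ or $M$ is unbounded.

## Appendix

### The proof of Lemma 3.1

The splitting values have $u=i/N$ for $1\le i<N$, and their weights lie in $[1,e^{B_2}]$. Let $W$ be the total weight and $\delta=e^{-B_2/2}/2$. The values with $\min(u,1-u)<\delta$ have total weight at most $2\delta Ne^{B_2}=Ne^{B_2/2}$.

If $W\ge2Ne^{B_2/2}$, then $u(1-u)\ge\delta/2$ with probability at least $1/2$, which gives the first claim. Otherwise,

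$$E[u(1-u)]\ge\frac1W\sum_{i=1}^{N-1}\frac iN\Big(1-\frac iN\Big)=\frac{N^2-1}{6NW}\ge\frac N{8W}\ge\frac{e^{-B_2/2}}{16}.$$

For the second claim, assume $G>0$ and let $Z_i$ be the vector in (1) at rank $i$, with $Z_0=Z_N=0$. We have $|Z_{i+1}-Z_i|\le\sqrt2/N$. Since $|Z|\le\sqrt2\,u(1-u)$, the best rank $i^*$ satisfies $|Z_{i^*}|\ge G/\sqrt2$.

Hence every integer within $GN/4$ of $i^*$ is an admissible rank with $|Z_i|\ge G/(2\sqrt2)$, and its gain is at least $G^2/2$. There are at least $GN/4$ such integers, so the unweighted mean gain is at least $G^3/8$. The softmax weights are nondecreasing in the gain, so the weighted mean is no smaller. □

### The proof of Lemma 3.2

Choose a training point uniformly and follow it down the tree. Let $\mathcal A_s$ be its node at depth $s$, and let $E_s$ be the event that this node exists and is internal. Given the path so far, the point is uniform among the points of the current node.

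*All sides but one shrink.* We adapt the side-length argument for median trees in [14, Chapter 20]. Let $\ell_1,\dots,\ell_D$ be the side lengths of the current node, and fix $i\ne j$.

An internal node makes a softmax cut on feature $i$ or $j$ with probability at least $r/D^2$. Indeed, if $d\le2$, all candidates lie in $\{i,j\}$ with probability at least $D^{-2}$. If $d\ge3$, feature $i$ is a candidate with probability $d/D$, and the softmax then selects it with probability at least $e^{-B_1}/d$.

After a cut of a side of length $\ell$, the expected length of that side in the next node is at most $\max(u,1-u)\ell\le(1-u(1-u))\ell$. Lemma 3.1 therefore gives

$$E[\ell_i(\mathcal A_s)\ell_j(\mathcal A_s);E_s]\le e^{-\rho s/(16D^2)}.\tag{3}$$

*The best gain is small at some depth.* Let $G(\mathcal A)$ be the best gain over all $D$ features. A fixed feature attaining it is a candidate with probability $d/D$. In that case a greedy cut gains $G(\mathcal A)\ge G(\mathcal A)^3$, and the softmax selects this feature with probability at least $1/d$. By Lemma 3.1, the expected gain is at least $G(\mathcal A)^3/(8D)$.

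The expected gains along the path sum to at most the root impurity, which is at most one. So for some $s\in[T,2T)$ we have $E[G(\mathcal A_s)^3;E_s]\le8D/T$, and hence

$$E\big[\sqrt{G(\mathcal A_s)};E_s\big]\le(8D/T)^{1/6}.\tag{4}$$

There are at most $2^s$ leaves of depth at most $s$, each with fewer than $k$ points. Thus $P(E_s^c)\le4^Tk/m$.

*Comparison with $h$.* This step uses the idea of bounding excess impurity by the best gain, as in [11]. In an internal node $\mathcal A$, let $j$ be a longest side. Let $h_j$ be the restriction of $h$ to a segment through $\mathcal A$ in direction $j$. On $\mathcal A$,

$$|h(x)-h_j(x_j)|\le K_h\sum_{i\ne j}\ell_i\le K_h\sum_{i<i'}\sqrt{\ell_i\ell_{i'}}.$$

With $Z(t)=\widehat{\mathrm{Cov}}_{\mathcal A}(Y,\mathbf 1\{X_j\le t\})$, equation (1) gives $|Z(t)|\le\sqrt{G(\mathcal A)}/2$. Therefore

$$\hat E_{\mathcal A}\langle Y-\bar Y,h_j(X_j)\rangle=-\int\langle Z(t),h_j'(t)\rangle\,dt\le \tfrac12K_h\sqrt{G(\mathcal A)}.$$

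It follows that

$$\hat E_{\mathcal A}|Y-\bar Y|^2-\hat E_{\mathcal A}|Y-h|^2\le2\hat E_{\mathcal A}\langle Y-\bar Y,h\rangle\le K_h\sqrt{G(\mathcal A)}+3K_h\sum_{i<i'}\sqrt{\ell_i\ell_{i'}}.$$

Apply this to $\mathcal A_s$ on $E_s$, and bound the impurity by one on $E_s^c$. Further cuts cannot increase the training error. So (3), (4) and Jensen's inequality prove the first assertion.

*The number of leaves.* Let $N_s$ be the size of $\mathcal A_s$. At an internal node, the expected decrease of $N_s$ is $2N_sE[u(1-u)]\ge\rho N_s/8$. The total decrease over all steps with $N_s\in[2^ik,2^{i+1}k)$ is at most $2^{i+1}k$, so the expected number of these steps is at most $16/\rho$. The expected number of internal nodes is therefore

$$m\sum_sE[N_s^{-1};E_s]\le m\sum_{i\ge0}\frac{16}{\rho2^ik}=\frac{32m}{\rho k}.\qquad\square$$

### The proof of Theorem 3.1

Choose integers $V_n=o(n/\log n)$ with $V_n\rho k/n\to\infty$. By Lemma 3.2, a tree has more than $V_n$ leaves with probability $o(1)$, uniformly over training sets.

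Fix $h$ as in Lemma 3.2 and $0<\delta<q/2$. Let $S_i$ indicate that observation $i$ is retained in the first draw. The triples $(X_i,Y_i,S_i)$ are i.i.d. Consider the sets

$$\{(x,y,s):s=1,\ |y-\varphi(x)|^2>t\},\qquad t\in\mathbb R,$$

where $\varphi$ is either $h$ or a simplex-valued function constant on the leaves of an axis-parallel tree with at most $V_n$ leaves. Such trees partition $n$ points in at most $(4D(n+1))^{V_n}$ ways, and each leaf allows at most $2^c$ subsets of labels. The shatter coefficient $\Delta_n$ of these sets thus satisfies $\log\Delta_n=o(n)$.

The Vapnik–Chervonenkis inequality [14, Theorem 12.5] states that some empirical frequency in such a class deviates from its probability by more than $\delta$ with probability at most $8\Delta_ne^{-n\delta^2/32}$. This bound is summable, so the conditional probability of that event given $D_n$ tends to zero almost surely.

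Outside that event, taking $t<0$ gives $|m/n-q|\le\delta$. Integrating over $t\in[0,2]$ then gives, for all these $\varphi$,

$$\big|\hat E|Y-\varphi(X)|^2-E|Y-\varphi(X)|^2\big|\le4\delta/q.$$

Use Lemma 3.2 with $T=\lfloor\Lambda/2\rfloor$. Then $\rho T\to\infty$ and $4^Tk/m\le(2/q)(2/e)^\Lambda\to0$. For an independent test pair we obtain, almost surely,

$$\limsup_nE\big[|Y-f(X)|^2\mid D_n\big]\le E|Y-h(X)|^2+8\delta/q.$$

Let $\delta\to0$, and let $h$ approach $\eta=E[Y\mid X]$ in $L^2$, both along sequences. This gives

$$E\big[|f(X)-\eta(X)|^2\mid D_n\big]\to0\quad\text{almost surely}.\tag{5}$$

The excess error of a tree's label at $x$ is at most $2|f(x)-\eta(x)|$. The forest's label receives at least $M/c$ votes, so its excess error is at most $c$ times the average excess error of the trees. Hence $L_n-L^*\le2cE[|f(X)-\eta(X)|\mid D_n]\to0$. □

### The proof of Lemma 3.3

We use a lacunary series of Weierstrass type,

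$$g(x)=\sum_{i\ge1}i^{-2}\sin(2\pi\lambda^ix),\qquad\lambda=1000.$$

Fix an interval $[z,z+\ell]$. Put $e_i(u)=\sin(2\pi\lambda^i(z+\ell u))$, $\omega_i=\lambda^i\ell$, and

$$Z_i(u)=\mathrm{Cov}(e_i(U),\mathbf 1\{U\le u\}),\qquad Z=\sum_i i^{-2}Z_i.$$

Let $j\ge1$ satisfy $\lambda\le\omega_j<\lambda^2$. Then $j\le2(1+\log(1/\ell))$ and $i^{-2}\le j^{-2}(1+|i-j|)^2$.

We have $|Z_i'|\le\min(2,2\pi\omega_i)$ and $|Z_i|\le2/(\pi\omega_i)$. Consequently $|Z_i(u)-Z_i(u')|\le 2\pi|u-u'|^{3/4}\min(\omega_i,\omega_i^{-1/4})$. Summing gives an absolute constant $C_0$ with

$$|Z(u)-Z(u')|\le C_0j^{-2}|u-u'|^{3/4}.\tag{6}$$

Integration by parts gives $\mathrm{Cov}(e_i,e_j)=-\int Z_ie_j'=-\int Z_je_i'$, so $|\mathrm{Cov}(e_i,e_j)|\le4\lambda^{-|i-j|}$. Also $\mathrm{Var}(e_j)\ge1/2-1/\lambda$. Therefore

$$-\int_0^1Ze_j'\ge j^{-2}\Big(\frac12-\frac1\lambda-8\sum_{l\ge1}(1+l)^2\lambda^{-l}\Big)\ge\frac{j^{-2}}4.$$

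Thus $\max|Z|\ge c_0j^{-2}$, where $c_0=1/(8\pi\lambda^2)$. Put $\sigma=c_0^2j^{-4}/2$.

By (6) and $Z(0)=Z(1)=0$, for a small absolute constant $\beta$ there is a subinterval of $(0,1)$ of length $\beta$ on which $|Z|\ge c_0j^{-2}/2$. The gain there is at least $4Z^2\ge2\sigma$. For $\min(u,1-u)\le\beta$, (6) bounds the gain by $2C_0^2j^{-4}\sqrt\beta$. A sufficiently small $\beta$ makes this at most $\sigma$ and also gives the stated lower bound on $\sigma$. □

### The proof of Lemma 3.4

*A wave whose best gain hardly depends on its phase.* Let $\Phi_0$ have period two, with

$$\Phi_0(s)=1-\sqrt{1-s}\ \text{ on }[0,1],\qquad \Phi_0(s)=\sqrt{2-s}\ \text{ on }[1,2].$$

Then $|\Phi_0(s+t)-\Phi_0(s)|\le\sqrt t$ for all $s$ and all $t>0$. Between consecutive integers, this is a property of the square root. Across one integer, the two increments have opposite signs. For $t\ge1$, it follows from $0\le\Phi_0\le1$.

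For every $s$, equality holds at $t=\lfloor s\rfloor+1-s$. By continuity and compactness of one period, there is $a'>0$ such that, for every $s$, the ratio $|\Phi_0(s+t)-\Phi_0(s)|/\sqrt t$ is at least $1-\tau/2$ on an interval of length $a'$ inside $[a',2]$.

Convolve $\Phi_0$ with a smooth probability density concentrated enough that the result $\Phi$ satisfies $\|\Phi-\Phi_0\|_\infty\le\tau\sqrt{a'}/4$. Then $0\le\Phi\le1$, and $Q(s,t)=(\Phi(s+t)-\Phi(s))/\sqrt t$ satisfies

$$|Q(s,t)|\le\min\big(1,\ \|\Phi'\|_\infty\sqrt t,\ 1/\sqrt t\big).\tag{7}$$

Moreover, for every $s$,

$$|Q(s,\cdot)|\ge1-\tau\ \text{ on an interval of length }a'\text{ inside }[a',2].\tag{8}$$

*Two scales.* Put $\phi_i(y)=\int_y^{1/2}dz/w_i(z)$. Define $F(y)=0$ for $y\le0$ and, for $0<y\le 1/2$,

$$F(y)=y^K\Big((1+5\tau)\sqrt{w_1(y)}\,\Phi(\phi_1(y))+\sqrt{w_2(y)}\,\Phi(\phi_2(y))\Big).$$

Since $F'(y)=O(y^{K-\nu_1/2})$ as $y\downarrow0$, the function $v(x)=F'(x-1/2)$ is continuous. The definition of population gain gives

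$$H_y(t)=y^{-K}\,\big|(1-t/\ell)F(y)-F(y-t)\big|\sqrt{\frac{\ell}{t(\ell-t)}}.\tag{9}$$

Fix $A=9/\tau^2$, and fix $0<a\le a'/2$ with $2\|\Phi'\|_\infty\sqrt{2a}\le\tau/2$. We now let $R\to\infty$. All $o(1)$ terms below are uniform in $y$ and $t$. In particular $w_2/y=o(1)$ and $w_1/w_2=o(1)$, so $Aw_2\le y/4$ for large $R$.

*The range $t\ge Aw_2$.* For large $R$ and all $z\le y$, we have $0\le F(z)\le2y^K\sqrt{w_2(y)}$. If $t\le y$, then $\ell/(\ell-t)\le2$. If $t>y$, then $F(y-t)=0$. In both cases, (9) gives $H_y(t)\le3\sqrt{w_2/t}\le\tau$.

*The range $t\le Aw_2$.* Put $t_i=\phi_i(y-t)-\phi_i(y)$ and $Q_i=Q(\phi_i(y),t_i)$. The map $t\mapsto t_i$ has derivative $(1+o(1))/w_i(y)$.

In (9), $\ell/(\ell-t)=1+o(1)$, and the term $(t/\ell)F(y)$ contributes $O(\sqrt{tw_2})=o(1)$. The change of the prefactor $z^K\sqrt{w_i(z)}$ between $z=y-t$ and $z=y$ contributes $O(\sqrt{tw_i}/y)=o(1)$. Hence $H_y(t)=|(1+5\tau)Q_1+Q_2|+o(1)$.

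By (7), $|Q_1Q_2|\le\|\Phi'\|_\infty\sqrt{t_2/t_1}=o(1)$. So one of the two terms is always negligible, and

$$H_y(t)=\max\big((1+5\tau)|Q_1|,\ |Q_2|\big)+o(1).$$

Now (7) gives (a), using $|Q_1|\le(1+o(1))/\sqrt A$ for $t\ge Aw_1$. It also gives (d) for $t<aw_1$, since then $t_2\le t_1\le2a$. Finally, (8) gives (b) and (c), because $(1+5\tau)(1-\tau)\ge1+3\tau$. Fix a sufficiently large $R$. □

### The proof of Theorem 3.2

We may assume $\gamma\le1$. Since $r\le1$ and $\Lambda\to\infty$, we can pass to a subsequence on which one of the following holds.

- **Case I:** $r\Lambda$ is bounded. Under hypothesis (ii), we use this case only when $r\Lambda\to0$.
- **Case II:** $\rho\le\Lambda^{-1-\gamma}$ and $r\Lambda=\Lambda^{\alpha+o(1)}$ for some $\alpha\in[0,1]$.

In Case I, set $\alpha=0$ and $\gamma=1$. In both cases put

$$\tau=\frac{\gamma}{100},\qquad\nu_1=\frac1\tau+5,\qquad\nu_2=\frac\alpha\tau+4,\qquad K=\frac{3\nu_1}\tau.$$

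Use the distribution (2), with $g$ from Lemma 3.3 and $v$ from Lemma 3.4. The one exception is Case I with $D\ge9$, where we take $v=0$. Constants below may depend on this fixed distribution and on $q$. The set $\mathcal S=\{x:\psi(x_1)\psi(x_2)\ge2/3\}$ has positive volume, and $\eta\ge0.55$ on it.

We compute gains by (1) with scalar labels in $\{0,1\}$. This divides all Gini gains by two and does not change the algorithm. In any box, the population gain of a decoy is $\kappa^2$ times that of $g$ on the corresponding side. In a blind box, the population gain of a hidden feature is $\kappa^2$ times that of $v$, since $\int\psi=0$.

**Step 1: Sampling error is negligible.** Apply Bernstein's inequality and a union bound to the boxes with corners on the grid of mesh $1/n$. Every box lies between two such boxes, the inner one possibly empty, whose volumes differ by at most $2D/n$. So with probability $1-o(1)$, in every box $\mathcal A$, the number of training points and the number with label one are within

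$$O\big(\sqrt{n\,\mathrm{vol}(\mathcal A)\log n}+\log n\big)$$

of their expectations. Fix a training set with this property, and put $\zeta=\sqrt{\log n/k}$. By assumption, $\zeta$ is eventually smaller than every fixed negative power of $\Lambda$. For large $n$:

- Every internal node has volume at least $k/(2n)$.
- In every internal node, all splitting fractions and all gains are within $O(\zeta)$ of their population values. For gains, this follows because $(Z,V)\mapsto Z^2/V$ is Lipschitz on the cone $|Z|\le V$, applied with $V=u(1-u)$.
- Every blind box of volume at least $\sqrt k/n$ has label average at most $0.46$.

In particular, in an internal node of size $N$, an interval of relative length $s\ge\Lambda^{-O(1)}$ contains at least $sN/2$ splitting values.

**Step 2: Branches have $O(\Lambda)$ cuts.** Fix $x\in\mathcal S$ and follow its branch. Since $d\le D-2$, at each internal node all candidates are decoys with a fixed positive probability.

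Every side has length at least $k/(2n)$, so the number $\sigma$ of Lemma 3.3 is at least a constant times $\Lambda^{-4}$ and dominates $\zeta$. A greedy cut on a decoy therefore has relative position in $(\beta,1-\beta)$. For a softmax cut, at least $\beta N/2$ values inside this range have weight no smaller than any value outside it. So the cut falls inside with probability at least $\beta/3$, whatever $B_2$ is.

At every step, then, the volume is multiplied by at most $1-\beta$ with conditional probability bounded below. A branch contains only $O(\Lambda)$ such steps. Comparison with a binomial variable shows that, for $T=\lceil C_1\Lambda\rceil$ with $C_1$ large, the branch ends within $T$ cuts with probability $1-o(1)$.

There are at most $2n/k$ internal nodes at each depth. The leaves of depth at most $T$ and volume below $\sqrt k/n$ therefore have total volume at most $4T/\sqrt k=o(1)$.

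Let $\pi_n$ be the infimum, over $x\in\mathcal S$ and training sets as in Step 1, of the probability that all nodes of the branch up to depth $T$ are blind. We have shown that the leaf average $f$ satisfies

$$P\big(f(X)\le0.46\mid X\in\mathcal S\big)\ge\pi_n-o(1).\tag{10}$$

**Step 3: Selection of a weak hidden feature.** Let $D\ge9$, and suppose that a hidden feature has best empirical gain $O(\Lambda^{-6})$. Every candidate set contains a decoy, whose best gain is at least a constant times $\Lambda^{-4}$. The hidden feature is therefore not cut greedily, and its normalized gain is at most $1/\Lambda$ for large $n$. The probability that it is cut is at most

$$(1-p)e^{-B_1(1-1/\Lambda)}\le r^{1-1/\Lambda}.\tag{11}$$

In Case I with $D\ge9$, this applies to both hidden features in every blind node, because $v=0$. Hence $\pi_n\ge(1-2r^{1-1/\Lambda})^T$. Since $r^{1-1/\Lambda}\le2(r\Lambda)^{1-1/\Lambda}/\Lambda$, this is bounded away from zero, and it tends to one if $r\Lambda\to0$.

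**Step 4: Cuts on hidden features.** From now on, $v$ is the function of Lemma 3.4. Write the hidden sides of a blind node as $[0,1/2+y_1]$ and $[0,1/2+y_2]$, and put $y_*=\Lambda^{-\tau}$.

Consider a cut of a hidden side with $y\ge y_*$. By Step 1, its empirical gains are

$$\kappa^2y^{2K}\ell^{-1}\big(H_y(t)^2+o(1)\big),$$

uniformly in $y$ and $t$. Parts (a), (b) and (d) of Lemma 3.4 show that a greedy cut removes a length $t\in[aw_1,Aw_1]$.

Call a softmax cut of this side *stray* if $t\notin[aw_1,Aw_2]$. By (a), (c) and (d), there are at least $aw_2N/2$ values whose normalized gain exceeds that of every stray value by at least

$$\frac{(1-2\tau)^2-\tau^2-o(1)}{(1+6\tau)^2+o(1)}\ge1-16\tau.$$

Since $w_2(y_*)$ is a constant times $\Lambda^{-\alpha-4\tau}$, a softmax cut of this side is stray with conditional probability

$$O\big(\Lambda^{\alpha+4\tau}e^{-(1-16\tau)B_2}\big).\tag{12}$$

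Put $J=\Lambda^{\alpha+2\tau}$. We claim that, during the first $T$ cuts, the branch remains blind with $y_1,y_2\ge y_*$ as long as there has been no stray cut and at most $J$ softmax cuts on hidden features.

To see this, argue by induction along the branch. Each cut on a hidden side removes at most $Aw_2(y)\le y/4$, and $x$ stays in the left child. The first value of $y_j$ that is at most $2y_*$ is therefore at least $3y_*/2$. All later cuts together remove at most

$$TAw_1(2y_*)+JAw_2(2y_*)=O(\Lambda^{-5\tau}+\Lambda^{-2\tau})<y_*/2.$$

This proves the claim.

In Case I with $D\le8$, no softmax cut occurs among the first $T$ with probability at least $(1-r)^T$. So again $\pi_n$ is bounded away from zero, and it tends to one if $r\Lambda\to0$.

**Step 5: Case II.** Follow the branch until it ends or has made $T$ cuts. Stop earlier immediately after a stray cut, or as soon as the number of softmax cuts on hidden features exceeds $J$. Let $W$ count the softmax cuts on hidden features in this stopped branch. By the claim, (12) applies to each of them.

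If $D\le8$, then $EW\le rT=\Lambda^{\alpha+o(1)}$.

If $D\ge9$, put $y_0=\Lambda^{-3/K}$. While $y_j>y_0$, every cut on feature $j$ that is not stray removes at least $aw_1(y_0)$. There are thus $O(\Lambda^{3\nu_1/K})=O(\Lambda^\tau)$ such cuts. Once $y_j\le y_0$, the best gain of feature $j$ is $O(y_0^{2K})=O(\Lambda^{-6})$, so (11) applies. Hence $EW\le O(\Lambda^\tau)+2Tr^{1-1/\Lambda}$.

In either dimension range, $EW\le\Lambda^{\alpha+\tau+o(1)}$. Markov's inequality gives $P(W>J)\to0$.

Finally, $e^{-B_2}=(\rho/r)^2\le\Lambda^{-2(\alpha+\gamma)+o(1)}$. By (12), the probability of a stray cut is at most

$$\Lambda^{\,2\alpha+5\tau-2(1-16\tau)(\alpha+\gamma)+o(1)}\le\Lambda^{-2\gamma+69\tau+o(1)}\to0,$$

where we used $\alpha+\gamma\le2$. Hence $\pi_n\to1$.

**Step 6: From trees to the forest.** Under hypothesis (i), the probability in (10) is bounded away from zero. The trees are independent and identically distributed given $(D_n,X)$. By Jensen's inequality, all $M$ leaf averages are at most $0.46$ with probability at least $(\pi_n-o(1))^M$, given $X\in\mathcal S$. The forest then predicts zero.

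Under hypothesis (ii), the probability in (10) tends to one. By Markov's inequality, the probability that at least half of the trees predict one, given $X\in\mathcal S$, tends to zero for every sequence $M$.

Predicting zero on $\mathcal S$ has excess error $2\eta-1\ge0.1$. In both cases, $\limsup EL_n>L^*$. □

### The proof of Theorem 3.3

The proofs of Lemmas 3.1 and 3.2 apply unchanged with $[0,1]$ in place of the simplex. In the proof of Theorem 3.1, the set of responses selected in a leaf is now the complement of an interval. This replaces the factor $2^c$ per leaf by $(n+1)^2$, so still $\log\Delta_n=o(n)$. Thus (5) holds, and Jensen's inequality extends it to the average of the trees.

For the negative statement, the regression trees on $\{0,1\}$-valued responses are the trees just analyzed. Under (i), the forest average is at most $0.46$ with probability bounded away from zero, given $X\in\mathcal S$. Under (ii), its expectation given $X\in\mathcal S$ is at most $0.46+o(1)$. Since $\eta\ge0.55$ on $\mathcal S$, the mean squared error does not tend to zero. □
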